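# FLAT AT THE TRUTH: AN EXACT CRITERION FOR BAYES AND MAXIMUM LIKELIHOOD TO AGREE IN SINGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a singular model, Bayesian prediction and maximum likelihood can generalize differently. The factorization principle of Anonymous (2026) gives a sufficient condition for them to agree: the model factors through a regular one, on which the induced prior has a continuous positive density. We give a necessary and sufficient condition. The two generalization losses differ by $o_P(1/n)$ if and only if, under magnification at the truth, the model becomes a linear space and the prior becomes Lebesgue measure on it. We assume no factorization, no analyticity and no prior density. We then determine every width and true rank at which the condition holds, for linear networks of any depth and for the quadratic network. For the latter, the sufficient width $3\binom{M+1}{2}$ is replaced by the exact value $\max\{2M,\binom{M+1}{2}\}$.

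## 1 INTRODUCTION

Singular learning theory describes the generalization of the Bayesian predictive distribution (Watanabe, 2009). To transfer its conclusions to a single trained network, one must know when a point estimate behaves like the posterior.

Anonymous (2026) gave a sufficient condition, *effective regularity*, with three parts:

- (i) the likelihood factors through a smooth map $\Phi$ onto a $d$-dimensional manifold;
- (ii) the model on that manifold is regular at the truth $m_0$;
- (iii) the pushforward of the prior has a continuous, strictly positive density at $m_0$.

Under these hypotheses the learning coefficient and the singular fluctuation both equal $d/2$, and maximum likelihood has expected excess loss $d/(2n)+o(1/n)$.

This leaves open what happens when a hypothesis fails. That paper asks whether its two mechanisms, matched rank and saturation, are the only ones. It also finds a width at which (iii) fails while the two constants still agree, and regards this as a coincidence. We prove a theorem that contains the factorization principle and has a converse, and use it to settle both points.

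**Contributions.**

1. We show that the two losses agree to leading order exactly when the model and prior are *flat at the truth* (Theorem 1). In particular, equality of the losses forces equality of the predictors.
2. Under (i) and (ii), we find the weakest hypothesis that can replace (iii) (Theorem 2).
3. We classify the flat configurations of deep linear and quadratic networks (Propositions 1 and 2). Both families have critical widths at which the induced prior density is unbounded and the predictors nevertheless agree.

## 2 PRELIMINARIES

**Data, model and prior.** The observations $X_1,\dots,X_n$ are i.i.d. with law $Q$ and density $q$. In regression, each is an input–output pair. The model $\{p_w:w\in\mathcal W\}$ consists of densities mutually absolutely continuous with $q$, and it contains $q$. Write $K(p)=\mathrm{KL}(q\|p)$ and $K(w)=K(p_w)$. The prior $\varphi$ is any probability measure with $\varphi(K<\epsilon)>0$ for all $\epsilon>0$.

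**Two predictors.** Let $L_n(w)=\sum_i\log(p_w/q)(X_i)$. The posterior and the predictive density are
$$\Pi_n(dw)=Z_n^{-1}e^{L_n(w)}\varphi(dw),\qquad p_n^*=\int p_w\,\Pi_n(dw).$$
A maximum likelihood estimator is any measurable $\hat w_n$ with $L_n(\hat w_n)\ge\sup L_n-\rho_n$, for fixed numbers $1\ge\rho_n\to0$.

**Losses and invariants.** The rescaled excess losses and the functional variance are
$$\mathcal E_n^{\rm B}=nK(p_n^*),\qquad \mathcal E_n^{\rm ML}=nK(\hat w_n),\qquad V_n=\sum_i\operatorname{Var}_{\Pi_n}\log p_w(X_i).$$
When the limits exist and are finite, put $\lambda=\lim\mathbb E\mathcal E_n^{\rm B}$ and $\nu=\frac12\lim\mathbb EV_n$. In analytic models these are the real log canonical threshold and the singular fluctuation. We compare the predictors themselves through
$$\Delta_n=4n\int\big(\sqrt{p_n^*}-\sqrt{p_{\hat w_n}}\big)^2 .$$

**Function space.** Represent $p_w$ by its centred log-likelihood ratio
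$$s_w=\log(p_w/q)+K(w)\in L^2(Q).$$
Let $\mathcal S=\{s_w:w\in\mathcal W\}$, and let $\bar\varphi$ be the law of $s_w$ under the prior. The truth is the origin. The set of directions is $\mathcal A=\{s/\|s\|:0\ne s\in\mathcal S\}$, which we take to be nonempty.

**Assumptions.** Throughout, suprema are assumed measurable, and:

- **(S1)** $\mathcal A$ is $Q$-Donsker and has an envelope in $L^4(Q)$.
- **(S2)** $\|s_w\|^2\asymp K(w)$ on $\mathcal W$, and $\|s_w\|^2/(2K(w))\to1$ as $K(w)\downarrow0$.

Neither assumption involves the prior. Both follow from Watanabe's fundamental conditions, under which the factorization principle is stated; see the start of the Appendix.

## 3 A RUNNING EXAMPLE: A LINEAR NETWORK WITH ONE OUTPUT

Let $y=b^\top Ax+\varepsilon$, with $b\in\mathbb R^H$, $A\in\mathbb R^{H\times M}$, standard Gaussian weights and true function zero. Given $|b|=t$, the composite weight $m=A^\top b$ is $\mathcal N(0,t^2I_M)$. Its density is therefore proportional to
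$$\int_0^\infty t^{H-M-1}e^{-t^2/2-|m|^2/2t^2}dt\ \sim\ \begin{cases}c,&H>M,\\ \log(1/|m|),&H=M,\\ c\,|m|^{H-M},&H<M,\end{cases}\qquad (m\to0).$$
Hypothesis (iii) holds only in the first case. The other two cases nevertheless differ. On a window of size $\epsilon$, the logarithm is asymptotically the constant $\log(1/\epsilon)$, whereas the power keeps its shape at every scale.

## 4 THE FLATNESS PRINCIPLE

**Setup.** By (S1), the closure $\bar{\mathcal A}$ is compact. Hence closed bounded subsets of the cone $\mathcal C=\{ta:t\ge0,\ a\in\bar{\mathcal A}\}$ are compact. This cone carries every magnified set $\mathcal S/\epsilon$ and every magnified prior $\bar\varphi_\epsilon(E)=\bar\varphi(\epsilon E)$.

Measures on $\mathcal C$ converge *vaguely* if their integrals against compactly supported continuous functions converge. Sets $\mathcal S_k$ converge to $\mathcal T$ if every point of $\mathcal T$ is a limit of points of $\mathcal S_k$, and every subsequential limit of such points lies in $\mathcal T$. Limits of the magnified sets, and nonzero limits of multiples of the magnified priors, are called **blow-ups**.

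**Definition 1 (Flatness).** The model and prior are **flat of dimension $d$** if every sequence $\epsilon_k\downarrow0$ has a subsequence along which
$$\mathcal S/\epsilon_k\to T,\qquad c_k\,\bar\varphi_{\epsilon_k}\to\text{Lebesgue measure on }T,$$
for some $d$-dimensional linear subspace $T$ and constants $c_k>0$.

**Theorem 1 (Flatness principle).** *Under (S1) and (S2), the following are equivalent:*

- *(a) the model and prior are flat of some finite dimension $d$;*
- *(b) $\mathcal E_n^{\rm B}-\mathcal E_n^{\rm ML}\to0$ in probability.*

*When they hold, $\mathbb E|\mathcal E_n^{\rm B}-\mathcal E_n^{\rm ML}|\to0$ and $\mathbb E\Delta_n\to0$. Both losses converge in law to $\chi^2_d/2$, and*
$$\lambda=\nu=\lim_{n\to\infty}\mathbb E\,\mathcal E_n^{\rm ML}=d/2 .$$

Appendix A contains the proof.

*Remark 1.* The main point is that (b) implies (a). In the limit, maximum likelihood projects Gaussian noise onto a closed set, and Bayes takes a posterior mean. Condition (b) says only that these two vectors have the same length. The posterior mean is analytic in the noise, while the projection is constant along segments normal to the set. We show that these two properties are compatible only for a linear space.

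*Remark 2 (No factorization is needed).* Take $y=ax_1+a^2bx_2+\varepsilon$, with standard Gaussian inputs and noise, $(a,b)$ uniform on $[-1,1]^2$, and true function zero. The function class is the two-dimensional cusp $\{|m_2|\le m_1^2\le1\}$, which is not a manifold at the truth. Its blow-up is a line carrying Lebesgue measure, so Theorem 1 applies with $d=1$.

## 5 THE EXACT CONDITION FOR A REGULAR TARGET

We read (i) and (ii) in the usual sense. The image of $\Phi$ contains a neighbourhood of $m_0$, and $K(w)\to0$ forces $\Phi(w)\to m_0$. Moreover $s_w=\bar s(\Phi(w))$, where $\bar s$ is differentiable at $m_0$ as a map into $L^2(Q)$ and has injective derivative $\dot s$. We work in a chart at $m_0$.

**Theorem 2.** *Assume (S1), (S2), (i) and (ii), with a target of dimension $d$. If $\lambda$ and $\nu$ exist, then*
$$\mathbb E\Delta_n\to d+2\lambda-4\nu. \tag{1}$$
*Moreover, $\lambda=\nu=d/2$ holds if and only if the model and prior are flat, and this holds if and only if*
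$$\frac{\Phi_\#\varphi(m_0+\epsilon E)}{\Phi_\#\varphi(m_0+\epsilon E')}\to\frac{\operatorname{vol}E}{\operatorname{vol}E'}\quad(\epsilon\downarrow0)\quad\text{for all balls }E,E'\subset\mathbb R^d. \tag{iii$'$}$$

*Proof.* **Step 1: blow-ups can be read in the chart.** We have $\bar s(m_0+\epsilon h)/\epsilon\to\dot sh$ locally uniformly in $h$. Also, $\|s_w\|=O(\epsilon)$ forces $|\Phi(w)-m_0|=O(\epsilon)$. So the blow-ups of $(\mathcal S,\bar\varphi)$ are the images under $\dot s$ of the blow-ups of $(\Phi(\mathcal W),\Phi_\#\varphi)$ at $m_0$. This much does not require $\Phi$ to cover a neighbourhood of $m_0$. Since here it does, the sets converge to $T=\operatorname{im}\dot s$, and flatness is equivalent to (iii′).

**Step 2: the identity.** Suppose $\lambda$ and $\nu$ exist. Then $\mathcal E_n^{\rm B}$ is tight, so Lemmas 1 and 2 of Appendix A apply. Fix a subsequence as in Lemma 2, with limiting prior $\pi$, and put
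$$f(z)=\log\int e^{\langle z,\theta\rangle-\|\theta\|^2/2}\,\pi(d\theta). \tag{2}$$
For a standard Gaussian vector $Z$ in $T$, the limiting estimator is $Z$. The limiting posterior has mean $\nabla f(Z)$ and covariance $\nabla^2f(Z)$. Lemma 2 and Gaussian integration by parts give
$$2\lambda=\mathbb E\|\nabla f(Z)\|^2,\qquad 2\nu=\mathbb E\operatorname{tr}\nabla^2f(Z)=\mathbb E\langle Z,\nabla f(Z)\rangle .$$
Hence $\mathbb E\Delta_n\to\mathbb E\|\nabla f(Z)-Z\|^2=d+2\lambda-4\nu$. This value is the same for every subsequence, which proves (1).

**Step 3: the equivalence.** If $\lambda=\nu=d/2$, then $\nabla f(Z)=Z$ almost surely for every such subsequence. Thus condition (b) holds, and Theorem 1 gives flatness. The other direction is part of Theorem 1. □

*Remark 3 (Running example).* Since (iii) implies (iii′), we recover Theorems 1 and 2 of Anonymous (2026). In Section 3, (iii′) holds exactly when $H\ge M$.

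## 6 FLATNESS IN CONCRETE NETWORKS

Inputs and noise are standard Gaussian, and $\Phi(w)$ is the matrix that determines the network function. We fix any $R_0>\|m_0\|$, take $\mathcal W=\{w:\|\Phi(w)\|\le R_0\}$, and condition the standard Gaussian prior on $\mathcal W$. This supplies the boundedness needed for (S2). The individual factors remain unbounded, and the answers do not depend on $R_0$.

### 6.1 Linear networks of any depth

Let $y=B_L\cdots B_1x+\varepsilon$, with $L\ge2$, input dimension $M$, output dimension $N$ and smallest hidden width $H_*$.

**Proposition 1.** *At a true matrix of rank $r$, the linear network is flat if and only if one of the following holds:*

- *$r=\min(H_*,N,M)$, in which case $d=r(N+M-r)$;*
- *$H_*\ge N+M-r-1$, in which case $d=NM$.*

The factorization principle gives the first case and the range $H_*\ge N+M-r$. At $H_*=N+M-r-1$, the agreement of constants is thus explained: the two predictors are asymptotically the same. In all remaining configurations, (b) fails.

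### 6.2 The quadratic network

Let $y=\sum_{h=1}^Ha_h(b_h^\top x)^2+\varepsilon$ with $x\in\mathbb R^M$, so that $\Phi(a,B)=\sum_ha_hb_bb_h^\top$. Write $D_j=j(j+1)/2$.

**Proposition 2.** *At a true matrix of rank $r$ and any signature, the quadratic network is flat if and only if one of the following holds:*

- *$H=r$, in which case $d=D_M-D_{M-r}$;*
- *$H\ge r+\max\{2(M-r),\,D_{M-r}\}$, in which case $d=D_M$.*

*In particular, it is flat at every truth if and only if $H\ge\max\{2M,D_M\}$.*

The earlier sufficient width was $3D_M$. For $M\ge3$, the exact width is one third of that. Appendices B–D prove both propositions.

## 7 WHEN FLATNESS FAILS

**The set can be the obstruction.** Suppose a regression model satisfying (S1) and (S2) can add a unit $a\tanh(bx)$ to the truth, with $a$ near zero, $b$ in an interval, and $x$ having a density. Every blow-up of $\mathcal S$ then contains all the functions $\varepsilon\tanh(bx)$. These span an infinite-dimensional space. By Theorem 1, (b) fails for every admissible prior.

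**The prior can be the obstruction, even when the means agree.** Take $y=m+\varepsilon$ with truth $0$, and prior density $1/3$ on $[-1,0)$ and $2/3$ on $[0,1]$. The blow-up is unique up to a constant and retains the jump, so (b) fails. By Lemma 2, $\lambda$ exists and $\mathbb E\mathcal E_n^{\rm ML}\to1/2$. Equations (4) and (7) below give $\sum_{k<n}\mathbb E\mathcal E_k^{\rm B}/k=\frac12\log n+O(1)$, so $\lambda=1/2$ too.

Equality of expected losses is therefore strictly weaker than (b). The singular fluctuation detects the difference: here Theorem 2 gives $\nu<1/2$.

## 8 RELATED WORK

**Sufficient conditions.** The closest work is Anonymous (2026), from which we take the question, the network families and the use of Schur complement coordinates. Like the Bernstein–von Mises theorem (van der Vaart, 1998), it assumes a continuous positive prior density. Yamada & Watanabe (2012) prove $\lambda=\nu$ for quasi-regular models, and their proof already uses the asymptotic constancy of a logarithmically divergent density. Their result concerns Bayes alone. We know of no earlier necessary and sufficient condition for (b).

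**Limits in singular models.** Tangent cones for maximum likelihood go back to Chernoff (1954), and Donsker classes of normalized likelihood ratios are used by Liu & Shao (2003). Watanabe (2009) obtains the limits of both estimators in analytic models. Lemma 2 adapts these ideas to general priors, using tangent measures in the sense of Preiss (1987).

**Rigidity.** Boulmezaoud et al. (2018) show that a $C^2$ convex function bounded below is determined, up to a constant, by the length of its gradient. The last step of Lemma 3 is a special case, and borrows their use of gradient flow. The preceding steps are needed because projection onto a general closed set is not even continuous.

**Learning coefficients.** For linear networks these were computed by Aoyagi & Watanabe (2005) and Aoyagi (2024); see also Pepin Lehalleur & Rimányi (2024). We use the zero-target asymptotics in the form given by Tian (2026). Cullen et al. (2026) compute local learning coefficients of quadratic networks under nondegeneracy hypotheses. As Section 7 shows, the value of $\lambda$ alone does not decide (b).

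## 9 DISCUSSION

Under (S1) and (S2), agreement of the Bayesian and maximum likelihood losses is equivalent to one local property of the model and prior. Matched rank and saturation are two ways to obtain it. Critical widths and cusps are two more.

Theorem 1 compares the losses on the same sample. We do not know whether equality of their limiting distributions already forces flatness. The theorem also applies to an optimizer only when it comes within $o(1/n)$ of the minimal empirical loss, and we make no claim about when gradient descent does so.

# APPENDIX

The letters $c,C$ denote positive constants that may change from line to line.

**Checking the assumptions.** Suppose Watanabe's fundamental conditions hold, with a compact parameter set and integrability index at least 4. Resolution of singularities gives finitely many compact charts in which $K=u^{2k}$ and $\log(q/p_w)=u^ka(\cdot,u)$. Here $a$ is an $L^4(Q)$-valued analytic function, and $Qa^2=2$ where $K=0$ (Watanabe, 2009, Chapter 6). Thus $s_w=-u^k(a-u^k)$, and compactness gives (S2). The class $\mathcal A$ lies in finitely many families that are Lipschitz in $u$, with envelopes and Lipschitz constants in $L^4$. This gives (S1).

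For the networks of Section 6, all $s_w$ lie in one finite-dimensional space of polynomials in $(x,\varepsilon)$, which gives (S1). If $g$ is the difference between the network function and the true function, then $\|s_w\|^2=2K+\frac14\operatorname{Var}|g(x)|^2=2K+O(K^2)$. Since $K$ is bounded on $\mathcal W$, (S2) follows.

**Empirical process facts.** For centred $g$, let $\mathbb G_ng=n^{-1/2}\sum_ig(X_i)$. Let $\mathbb P_n$ be the empirical measure. We use three consequences of (S1), from van der Vaart & Wellner (1996).

- **(E1)** $\sup_n\mathbb E\sup_{\mathcal A}|\mathbb G_n|^4<\infty$ (Lemma 2.3.11 and Theorem 2.14.5).
- **(E2)** The samples of the different sizes can be coupled so that $\mathbb G_n\to\xi$ uniformly on $\mathcal A$, almost surely (Theorem 1.10.4). Here $\xi$ is a continuous centred Gaussian process on $\bar{\mathcal A}$ with covariance $\langle a,a'\rangle$. We extend it to $\mathcal C$ by $\xi(ta)=t\xi(a)$.
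- **(E3)** $\sup_{a,a'\in\mathcal A}|\mathbb P_n(aa')-\langle a,a'\rangle|\to0$ in probability (Lemma 2.10.14 and polarization).

## A PROOF OF THE FLATNESS PRINCIPLE (THEOREM 1)

### A.1 Bounded loss controls the prior

Put $\theta_n(w)=\sqrt n\,s_w$, so that $L_n(w)=\mathbb G_n\theta_n(w)-nK(w)$. Let $\Xi_n=C\sup_{\mathcal A}|\mathbb G_n|^2$ with $C$ large. By (S2), $|\mathbb G_n\theta_n(w)|\le nK(w)/2+\Xi_n$. Therefore
$$-2nK-\Xi_n\le L_n\le-nK/2+\Xi_n,\qquad \mathcal E_n^{\rm ML}\le2\Xi_n+2. \tag{3}$$
By (E1), $\Xi_n$ is bounded in $L^2$.

The function $\Lambda(t)=-\log\int e^{-tK}d\varphi$ is nondecreasing and concave. From (3),
$$\Lambda(n/2)-\Xi_n\le-\log Z_n\le\Lambda(2n)+\Xi_n. \tag{4}$$
Two applications of Jensen's inequality, followed by (3) and (4), give
$$\mathcal E_n^{\rm B}\le\int nK\,d\Pi_n\le4\log\int e^{nK/4}d\Pi_n\le8\Xi_n+4\big[\Lambda(2n)-\Lambda(n/4)\big]. \tag{5}$$

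**Lemma 1.** *If $(\mathcal E_n^{\rm B})$ is tight, or if the model and prior are flat, then*
$$\sup_{t>0}\,[\Lambda(2t)-\Lambda(t)]<\infty. \tag{6}$$

*Proof.* Assume tightness, and let $\delta_j=\Lambda(2^{j+1})-\Lambda(2^j)$ for $j\ge0$. Concavity gives $\delta_{j+1}\le2\delta_j$. If (6) fails, there are indices $j\ge3$ with $\delta_j=\max_{i\le j}\delta_i$ arbitrarily large. Fix one and put $n=2^{j-1}$.

Since $Z_{k+1}/Z_k=(p_k^*/q)(X_{k+1})$, we have the standard identity
$$\mathbb E\log Z_k-\mathbb E\log Z_{k+1}=\mathbb E\mathcal E_k^{\rm B}/k. \tag{7}$$
Sum it over $n\le k<8n$ and use (4):
$$\delta_j=\Lambda(4n)-\Lambda(2n)\le C+7\max_{n\le k<8n}\mathbb E\mathcal E_k^{\rm B}.$$
For these $k$,
$$\Lambda(2k)-\Lambda(k/4)\le\delta_{j-3}+\dots+\delta_{j+2}\le10\delta_j.$$
So (5) gives, for every $x>0$,
$$\mathbb E\mathcal E_k^{\rm B}\le x+8\,\mathbb E\Xi_k+40\,\delta_j\,\mathbb P(\mathcal E_k^{\rm B}>x).$$
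Choose $x$ so that the probability is at most $1/560$ for all $k$. Then $\delta_j\le C+\delta_j/2$ with $C$ independent of $j$, a contradiction.

Now assume flatness, and let $v(\epsilon)=\bar\varphi(\|s\|\le\epsilon)$. Then $v(2\epsilon)/v(\epsilon)\to2^d$, so $v(2\epsilon)\le Cv(\epsilon)$ for all $\epsilon>0$. Summing over dyadic shells and using (S2) gives $e^{-\Lambda(t)}\asymp v(t^{-1/2})$, which implies (6). □

### A.2 The limit problem

**Lemma 2.** *Assume (6). Every sequence of sample sizes tending to infinity has a subsequence with the following properties.*

*The sets $\sqrt n\,\mathcal S$ converge to a closed set $\mathcal T\ni0$. The measures $e^{\Lambda(n)}\bar\varphi_{1/\sqrt n}$ converge vaguely to a measure $\pi$ on $\mathcal T$, and for every $t>0$,*
$$\int e^{-t\|\theta\|^2/2}d\pi=\lim e^{\Lambda(n)-\Lambda(tn)}\in(0,\infty). \tag{8}$$
*Almost surely, $\xi(\theta)-\|\theta\|^2/2$ has a unique maximizer $\hat\theta(\xi)$ on $\mathcal T$. Let $b(\xi)$ be the mean of the probability measure $\Pi_\xi(d\theta)\propto e^{\xi(\theta)-\|\theta\|^2/2}\pi(d\theta)$. Under the coupling (E2), the following limits hold in $L^1$:*
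$$\mathcal E_n^{\rm B}\to\tfrac12\|b\|^2,\quad\mathcal E_n^{\rm ML}\to\tfrac12\|\hat\theta\|^2,\quad\Delta_n\to\|b-\hat\theta\|^2,\quad V_n\to\int\|\theta-b\|^2d\Pi_\xi .$$

*Proof.* **Step 1: the blow-up.** By (6), for each $t>0$ the quantity $e^{\Lambda(n)}\int e^{-tnK}d\varphi$ is bounded above and away from zero. By (S2), the magnified measures are therefore uniformly bounded on balls. Extract a subsequence along which both they and the sets converge. On $\{\|\theta_n\|\le R\}$ we have $nK=\|\theta_n\|^2/2+o(1)$ uniformly. The bound at $t/2$ makes the tails at $t$ uniformly small. This proves (8).

**Step 2: the estimator and the posterior.** Almost surely, uniformly on $\{\|\theta_n\|\le R\}$,
$$L_n=\xi(\theta_n)-\|\theta_n\|^2/2+o(1).$$
By (3), $\theta_n(\hat w_n)$ is bounded. By the convergence of the sets, its limit points maximize $\xi(\theta)-\|\theta\|^2/2$ over $\mathcal T$.

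A continuous Gaussian process on a σ-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer (Kim & Pollard, 1990, Lemma 2.6). Hence $\theta_n(\hat w_n)\to\hat\theta$, which gives the limit of $\mathcal E_n^{\rm ML}$.

By (5) and (6), $\int e^{c\|\theta_n\|^2}d\Pi_n$ is almost surely bounded. Combined with the expansion of $L_n$, this gives
$$\int g(\theta_n(w))\,\Pi_n(dw)\to\int g\,d\Pi_\xi \tag{9}$$
for every continuous $g$ of at most quadratic growth. Since balls of $\mathcal C$ are compact, $g$ may take values in a Banach space.

**Step 3: the predictive density.** Put $u_w=p_w/q-1$ and $\psi(t)=t-\log(1+t)$, so that $K(w)=Q\psi(u_w)$. The function $\psi$ is convex, and
$$|t|\le C\big(\psi(t)^{1/2}+\psi(t)\big),\qquad(\sqrt{1+t}-1)^2\le\psi(t). \tag{10}$$
Suppose $\theta_n(w_n)\to\theta$. Then $\sqrt n\,u_{w_n}\to\theta$ and $n\psi(u_{w_n})\to\theta^2/2$ in $Q$-measure. By (S2) and Scheffé's lemma, the second convergence holds in $L^1(Q)$. By (10), so does the first. Compactness then gives, for every $R$,
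$$\sup_{\|\theta_n(w)\|\le R}\Big(\|\sqrt n\,u_w-\theta_n(w)\|_1+\|n\psi(u_w)-\theta_n(w)^2/2\|_1\Big)\to0.$$
For all $w$, both norms are at most $C(1+\|\theta_n(w)\|^2)$.

Let $\bar u=p_n^*/q-1=\int u_w\,d\Pi_n$. Integrating and using (9), we obtain in $L^1(Q)$
$$\sqrt n\,\bar u\to b,\qquad\int n\psi(u_w)\,d\Pi_n\to\tfrac12\int\theta^2\,d\Pi_\xi .$$
By Jensen's inequality, the second sequence dominates $n\psi(\bar u)\ge0$. So $n\psi(\bar u)$ is uniformly integrable. It tends to $b^2/2$ in measure, and hence $\mathcal E_n^{\rm B}\to\|b\|^2/2$.

By (10), the same domination gives $2\sqrt n(\sqrt{1+\bar u}-1)\to b$ in $L^2(Q)$. Likewise $2\sqrt n(\sqrt{1+u_{\hat w_n}}-1)\to\hat\theta$. This gives the limit of $\Delta_n$.

**Step 4: the functional variance and expectations.** We have
$$V_n=\tfrac12\iint\mathbb P_n\big(\theta_n(w)-\theta_n(w')\big)^2\,\Pi_n(dw)\,\Pi_n(dw').$$
Its limit in probability follows from (E3) and (9).

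By (3), (5), (6) and (10), each of $\mathcal E_n^{\rm B}$, $\mathcal E_n^{\rm ML}$ and $\Delta_n$ is at most $C(1+\Xi_n)$. If $a_*$ is the envelope in (S1), then $V_n\le C(1+\Xi_n)\,\mathbb P_na_*^2$. This is an $L^2$-bounded sequence times an $L^2$-convergent one. All four sequences are therefore uniformly integrable. □

### A.3 Equal losses force a flat limit

**Lemma 3 (Rigidity).** *In Lemma 2, suppose $\|b(\xi)\|=\|\hat\theta(\xi)\|$ almost surely. Then $\mathcal T$ is a finite-dimensional linear space, and $\pi$ is a multiple of Lebesgue measure on it.*

*Proof.* Let $T$ be the closed linear span of $\mathcal T$, and define $f$ on $T$ by (2). By (8), $f$ is smooth and convex, and $\|\nabla f\|^2$ is real analytic along every line.

**Step 1: removing the randomness.** We claim:

(∗) Every $z\in T$ has a nearest point $\theta\in\mathcal T$ with $\|\theta\|=\|\nabla f(z)\|$.

The function $\langle z,\cdot\rangle$ on $\bar{\mathcal A}$ belongs to the Cameron–Martin space of $\xi$, and hence to the support of its law. So there are paths $\xi_j\to\langle z,\cdot\rangle$, uniformly on $\bar{\mathcal A}$, with $\|b(\xi_j)\|=\|\hat\theta(\xi_j)\|$.

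Dominated convergence gives $b(\xi_j)\to\nabla f(z)$. The points $\hat\theta(\xi_j)$ are then bounded, so a subsequence converges. The limit maximizes $\langle z,\theta\rangle-\|\theta\|^2/2$ over $\mathcal T$, which means that it is a nearest point to $z$. This proves (∗).

**Step 2: continuation along a normal.** Let $\theta$ be any nearest point to $z\in T$, and put $v=z-\theta$. For $0\le t<1$, the point $\theta$ is the unique nearest point to $\theta+tv$. By (∗) and analyticity,
$$\|\nabla f(\theta+tv)\|=\|\theta\|\qquad\text{for all }t\in\mathbb R. \tag{11}$$
Applying (∗) again, each $\theta+tv$ has a nearest point $\theta_t$ of norm $\|\theta\|$. Thus, for every $y\in\mathcal T$,
$$\langle\theta+tv,y\rangle-\tfrac12\|y\|^2\le\langle\theta+tv,\theta_t\rangle\le\|\theta\|^2+|t|\,\|v\|\,\|\theta\|.$$
Letting $t\to\pm\infty$ gives
$$|\langle v,y\rangle|\le\|v\|\,\|\theta\|\qquad\text{for all }y\in\mathcal T. \tag{12}$$

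**Step 3: the dimension is finite.** Let $u$ be a unit vector in the algebraic span of $\mathcal T$, and take $z=tu$ with $t>0$. Since $0\in\mathcal T$, we have $\|v\|\le t$ and $\|\theta\|\le2t$. By (12), $|\langle v,u\rangle|\le C_ut^2$, so $\langle\theta,u\rangle\ge t-C_ut^2$. For small $t$, the direction $\theta/\|\theta\|\in\bar{\mathcal A}$ therefore has inner product at least $1/3$ with $u$.

Inner products with an infinite orthonormal sequence tend to zero uniformly on the compact set $\bar{\mathcal A}$. So the span contains no such sequence, and $\dim T<\infty$.

**Step 4: the set is linear.** Apply (12) to a basis of $T$ chosen from $\mathcal T$. This gives $\|v\|\le C\|v\|\,\|\theta\|$, with $C$ independent of $z$. Since $\|\theta\|\le2\|z\|$, we get $v=0$ for all small $z$. By (∗), $\|\nabla f(z)\|=\|z\|$ near the origin. By analyticity,
$$\|\nabla f(z)\|=\|z\|\qquad\text{for all }z\in T. \tag{13}$$
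Now (11) reads $\|\theta+tv\|=\|\theta\|$ for all $t$, which forces $v=0$. As $z$ was arbitrary, $\mathcal T=T$.

**Step 5: the measure is uniform.** Integrating (13) along a segment gives $f(z)-f(0)\le\|z\|^2/2$. For the reverse inequality, solve $\dot z_t=-\nabla f(z_t)$ with $z_0=z$. By (13) the solution is global, and the convex function $f$ is minimized at $0$. Since $\frac{d}{dt}f(z_t)=-\|z_t\|^2$,
$$\int_0^\infty\|z_t\|^2dt\le f(z)-f(0).$$
In particular $\liminf_{t\to\infty}\|z_t\|=0$. Also $-\frac d{dt}\frac12\|z_t\|^2\le\|z_t\|^2$ by (13), so the integral is at least $\|z\|^2/2$.

Hence $f(z)=f(0)+\|z\|^2/2$. By uniqueness of Laplace transforms, $e^{-\|\theta\|^2/2}\pi$ is a multiple of the standard Gaussian measure on $T$. □

### A.4 Conclusion

**(b) implies (a).** By (3) and (b), $\mathcal E_n^{\rm B}$ is tight, so (6) holds. Given $\epsilon_k\downarrow0$, apply Lemma 2 to $n_k=\lceil\epsilon_k^{-2}\rceil$. By (b), $\|b\|=\|\hat\theta\|$ almost surely. Lemma 3 shows that the blow-up is a subspace $T$ with Lebesgue measure. Since $\epsilon_k\sqrt{n_k}\to1$, the scales $\epsilon_k$ have the same blow-up.

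It remains to show that $\dim T$ does not depend on the subsequence. By (8), $\Lambda(2n)-\Lambda(n)\to\frac12(\dim T)\log2$ along it. Thus all limit points of this bounded sequence lie in a discrete set. Its increments tend to zero, because concavity and (6) give $\Lambda'(t)=O(1/t)$. So it has only one limit point.

**(a) implies the remaining assertions.** By Lemma 1, Lemma 2 applies. Every subsequence has a further subsequence on which $\mathcal T=T$ has dimension $d$ and $\pi$ is a multiple of Lebesgue measure. On $T$ we have $\xi=\langle Z,\cdot\rangle$ with $Z$ standard Gaussian. Hence $\hat\theta=Z$ and $\Pi_\xi=\mathcal N(Z,I_T)$. The four limits in Lemma 2 are then $\|Z\|^2/2$, $\|Z\|^2/2$, $0$ and $d$. Their joint law depends only on $d$, so the conclusions hold along the full sequence. □

## B REDUCING THE NETWORKS TO A SCHUR COMPLEMENT

By Step 1 in the proof of Theorem 2, flatness can be read in matrix space. Conditioning on $\mathcal W$ changes the pushforward prior near $m_0$ only by a constant. From now on, $\varphi$ denotes the unconditioned Gaussian prior or its density.

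**Coordinates.** After orthogonal changes of basis, $m_0=\operatorname{diag}(m_*,0)$, with $m_*$ diagonal and invertible of size $r$. Use the coordinates
$$\eta=(m_{11}-m_*,\,m_{12},\,m_{21}),\qquad F=m_{22}-m_{21}m_{11}^{-1}m_{12},$$
omitting $m_{21}$ from $\eta$ in the symmetric case. Here $\eta$ ranges over a small ball $\mathcal U$.

Put $N'=N-r$ and $M'=M-r$, with $N=M$ for the quadratic network. Let $k=H_*-r$ in the linear case and $k=H-r$ in the quadratic case. Let $p$ be the dimension of the space of $F$. Near $m_0$, the function class is $\mathcal U\times\{\operatorname{rank}F\le k\}$.

**Moving along $\eta$.** We can write $m=g_1\operatorname{diag}(m_*,F)\,g_2$, where $g_1$ and $g_2$ depend only on $\eta$. In the linear case take
$$g_1=\begin{pmatrix}I&0\\m_{21}m_{11}^{-1}&I\end{pmatrix},\qquad g_2=\begin{pmatrix}m_*^{-1}m_{11}&m_*^{-1}m_{12}\\0&I\end{pmatrix}.$$
In the symmetric case take
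$$g_1^\top=g_2=\begin{pmatrix}P&Pm_{11}^{-1}m_{12}\\0&I\end{pmatrix},\qquad P=(m_*^{-1}m_{11})^{1/2},$$
where square roots near $I$ are defined by power series.

Absorbing these matrices into the weights gives linear maps $g_\eta=\mathrm{id}+O(|\eta|)$ of parameter space. They are $(B_L,B_1)\mapsto(g_1B_L,B_1g_2)$ and $(a,B)\mapsto(a,Bg_2)$ respectively.

Let $\Sigma=\{w:\eta(\Phi(w))=0\}$. For $w\in\Sigma$, the point $g_\eta w$ has coordinates $(\eta,F(w))$. Hence $\Sigma$ is a smooth regular level set, and $(\eta,w)\mapsto g_\eta w$ identifies $\mathcal U\times\Sigma$ with $\{\eta\circ\Phi\in\mathcal U\}$.

Each $g_\eta$ is linear and transforms the coordinate $\eta\circ\Phi$ affinely, so both Jacobians are constant in $w$. Lebesgue measure therefore becomes $j(\eta)\,d\eta\,\sigma(dw)$. Here $j$ is continuous, $j(0)=1$, and $\sigma=\delta(\eta\circ\Phi)\,dw$ is the coarea measure on $\Sigma$. Integrating over a small enough $\mathcal U$ shows that, for every $i\ge0$ and every $\chi\ge0$ invariant under the $g_\eta$,
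$$\int_\Sigma(1+|w|)^i\,\chi\,e^{-|w|^2/3}\,d\sigma\le C_i\int\chi\,e^{-|w|^2/4}\,dw. \tag{14}$$

**The transverse measure.** Let $\mu=F_\#(\varphi\sigma)$. It is finite by (14), and it is the weak limit of $\varphi(|\eta|<t,\ F\in\cdot)/\operatorname{vol}(|\eta|<t)$ as $t\to0$.

For $|\eta|=O(\epsilon)$ and $|w|\le\epsilon^{-1/4}$, we have $\varphi(g_\eta w)/\varphi(w)\to1$ uniformly. By (14), the remaining $w$ contribute less than any power of $\epsilon$. Thus, for continuous compactly supported $\chi\ge0$,
$$\int\chi\Big(\frac\eta\epsilon,\frac F\epsilon\Big)\,d\Phi_\#\varphi=(1+o(1))\iint\chi\Big(\frac\eta\epsilon,\frac F\epsilon\Big)\,d\eta\,\mu(dF)+O(\epsilon^\infty).$$
The last term does not affect blow-ups. Indeed, $F$ is smooth on $\Sigma$ and vanishes somewhere, so $\mu(|F|\le\epsilon)\ge c\epsilon^C$. There are now three cases.

1. If $k=0$ or $p=0$, then $F\equiv0$, and the network is flat with $d=\dim\mathcal U$.
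2. If $1\le k<\min(N',M')$, the cone $\{\operatorname{rank}F\le k\}$ is not linear, and the network is not flat.
3. If $k\ge\min(N',M')\ge1$, the network is flat exactly when the magnifications of $\mu$ at $0$, suitably normalized, converge to Lebesgue measure on $\mathbb R^p$. We then call $\mu$ flat.

The first two cases agree with Propositions 1 and 2. For the third, define
$$J_\mu(\epsilon)=\epsilon^{-p}\!\int e^{-|F|^2/2\epsilon^2}d\mu=c\!\int\hat\mu(\zeta)\,e^{-\epsilon^2|\zeta|^2/2}d\zeta,\qquad \tilde J_\mu(\epsilon)=\int\epsilon|\zeta|\,|\hat\mu(\zeta)|\,e^{-\epsilon^2|\zeta|^2/2}d\zeta .$$

**Lemma 4.** *If $\tilde J_\mu=o(J_\mu)$, then $\mu$ is flat. If $\mu$ is flat, then $J_\mu(\epsilon)=\epsilon^{o(1)}$.*

*Proof.* By Fourier inversion, for every $z$,
$$\Big|\epsilon^{-p}\int e^{-|F/\epsilon-z|^2/2}d\mu-J_\mu(\epsilon)\Big|\le C|z|\,\tilde J_\mu(\epsilon).$$
Under the first hypothesis, the probability measures proportional to $e^{-|x|^2/2}\mu(\epsilon\,dx)$ have Laplace transforms tending to $e^{|z|^2/2}$. They converge to the standard Gaussian, so $\mu$ is flat.

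If $\mu$ is flat, then $\mu(|F|\le2\epsilon)/\mu(|F|\le\epsilon)\to2^p$. Summing over dyadic shells gives $J_\mu(\epsilon)\asymp\epsilon^{-p}\mu(|F|\le\epsilon)=\epsilon^{o(1)}$. □

**Comparison with a zero truth.** Let $\Psi$ be the map $\Phi$ for the network with all sizes reduced by $r$. Let $\mu_0$ be its law under standard Gaussian weights. Then
$$\mu\ge c\,\Psi_\#(\text{Lebesgue measure on a ball about }0)\quad\Longrightarrow\quad J_\mu\ge c'J_{\mu_0}. \tag{15}$$
Indeed, $\Psi$ is homogeneous. Dilating the ball by $t\ge1$ therefore multiplies the integral of $e^{-|\Psi|^2/2\epsilon^2}$ by at most a fixed power of $t$. Summing these bounds against the Gaussian density proves (15).

## C PROOF FOR LINEAR NETWORKS (PROPOSITION 1)

Transposing if necessary, assume $1\le N'\le M'$ and $k\ge N'$.

**Step 1: the form of $\mu$.** Starting from the output, rotate each hidden layer so that its first $r$ coordinates span the first $r$ rows of the factor above it. Rotational invariance gives independent blocks
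$$B_\ell=\begin{pmatrix}\alpha_\ell&0\\\gamma_\ell&\beta_\ell\end{pmatrix}\ (\ell\ge2),\qquad B_1=\begin{pmatrix}\alpha_1&\alpha_1'\\\gamma_1&\beta_1\end{pmatrix}.$$
The $\gamma_\ell$, the $\beta_\ell$ and all of $B_1$ are standard Gaussian. The $\alpha_\ell$ are almost surely invertible and have all moments.

Let $\alpha=\alpha_L\cdots\alpha_2$, and let $\varrho$ be the lower left block of $B_{L-1}\cdots B_1$. Then
$$m_{11}=\alpha\alpha_1,\qquad m_{12}=\alpha\alpha_1',\qquad m_{21}=\gamma_L\alpha_L^{-1}m_{11}+\beta_L\varrho.$$
At $\eta=0$ we have $F=\beta_L\cdots\beta_1=\Psi(\beta)$. Change variables from $(\alpha_1,\alpha_1',\gamma_L)$ to $\eta$, and let $\eta\to0$. This shows that $\mu$ is the image under $\Psi$ of the Gaussian law of $\beta$, weighted by
$$\omega(\beta)=c\,\mathbb E\Big[|\det\alpha|^{-M}e^{-|\alpha^{-1}m_*|^2/2}\;|\det\alpha_L|^{N'}e^{-|\beta_L\varrho\, m_*^{-1}\alpha_L|^2/2}\;\Big|\;\beta\Big].$$
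Here $\alpha_1=\alpha^{-1}m_*$ inside $\varrho$. The product of the first two factors is bounded, uniformly when $m_*$ is replaced by nearby matrices. So dominated convergence justifies the limit, and shows that $\omega$ is bounded, continuous and strictly positive.

The weight $\omega$ does not involve $\beta_1$. Given the other $\beta_\ell$, the matrix $F$ is centred Gaussian and has a positive characteristic function. Hence $0\le\hat\mu\le C\hat\mu_0$. Together with (15), this gives
$$J_\mu\asymp J_{\mu_0},\qquad\tilde J_\mu\le C\tilde J_{\mu_0}. \tag{16}$$

**Step 2: the zero-target exponent.** We use the following result (Tian, 2026, Theorem C(ii) and Lemma 2.2; the exponents are due to Aoyagi). For some integer $\mathfrak m\ge0$,
$$\mathbb E\,e^{-t|\beta_L\cdots\beta_1|^2}\sim c\,t^{-\mathfrak c/2}(\log t)^{\mathfrak m}\qquad(t\to\infty).$$
To compute $\mathfrak c$, form the $L$ sequences $(x,x+1,x+2,\dots)$ starting at $x=M'-N'$ and at $x=H_\ell-r-N'$ for each hidden width $H_\ell$. Then $\mathfrak c$ is $N'(N'+1)/2$ plus the sum of the $N'$ smallest terms among them, counted with multiplicity.

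Using only the first sequence gives the value $N'M'$, and the largest term used is $M'-1$. The smallest term of the other sequences is $k-N'$. Thus $\mathfrak c=N'M'$ if $k\ge N'+M'-1$, and $\mathfrak c<N'M'$ otherwise.

**Step 3: the threshold.** If $\mathfrak c<N'M'$, then $J_\mu$ grows at least like a positive power of $1/\epsilon$. By Lemma 4, $\mu$ is not flat.

If $\mathfrak c=N'M'$, then $J_{\mu_0}(\epsilon/2)/J_{\mu_0}(\epsilon)\to1$. For every $\tau>0$ there is $C_\tau$ such that
$$xe^{-x^2/2}\le\tau e^{-x^2/2}+C_\tau\big(e^{-x^2/8}-e^{-x^2/2}\big)\qquad(x\ge0).$$
Put $x=\epsilon|\zeta|$, integrate against $\hat\mu_0\ge0$, and let first $\epsilon$ and then $\tau$ tend to zero. This gives $\tilde J_{\mu_0}=o(J_{\mu_0})$. By (16) and Lemma 4, $\mu$ is flat.

Finally, $k\ge N'+M'-1$ is the condition $H_*\ge N+M-r-1$. □

## D PROOF FOR THE QUADRATIC NETWORK (PROPOSITION 2)

Assume $k\ge M'\ge1$, and let $k_0=\max\{2M',D_{M'}\}$. We must show that $\mu$ is flat exactly when $k\ge k_0$.

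Write $A=\operatorname{diag}(a)$ and $B=[\,U\mid V\,]$, where $U$ has $r$ columns. On $\Sigma$,
$$U^\top AU=m_*,\qquad U^\top AV=0,\qquad F=V^\top AV.$$
For a symmetric $M'\times M'$ matrix $\zeta$ with eigenvalues $t_j$, let $\tau_1\ge\tau_2\ge\cdots$ be the numbers $1+|t_j|$ in decreasing order. Set $\tau_j=1$ for $j>M'$.

**Step 1: an upper bound on $\hat\mu$.** Under $\varphi\sigma$, given $(a,U)$, the columns of $V$ are independent standard Gaussians in the $k$-dimensional space $\ker(U^\top A)$. Let $O$ be an orthonormal frame of this space, and let $\tilde a_h$ be the eigenvalues of $\tilde A=O^\top AO$. The conditional characteristic function of $F$ has modulus
$$\prod_{h=1}^k\kappa(\tilde a_h),\qquad\kappa(x)=\prod_{j=1}^{M'}(1+4x^2t_j^2)^{-1/4}.$$
The matrix $E=I-Um_*^{-1}U^\top A$ satisfies $E=OO^\top E$ and $E^\top AO=AO$. Hence $AO=E^\top O\tilde A$. By the min–max principle, the $h$th smallest $|\tilde a|$ is at least the $h$th smallest $|a|$ divided by $\|E\|$.

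Now $\|E\|\le C(1+|w|)^3$, the function $\kappa$ decreases in $|x|$, and $\kappa(x/t)\le t^{M'/2}\kappa(x)$ for $t\ge1$. So the modulus is at most
$$C(1+|w|)^C\sum_{|I|=k}\ \prod_{h\in I}\kappa(a_h).$$
Since $g_\eta$ fixes $a$, (14) gives $|\hat\mu(\zeta)|\le C\big(\int\kappa(x)e^{-x^2/4}dx\big)^k$.

By monotonicity, the last integral is at most $C\int_0^1\prod_{j\le3}\min\{1,(x\tau_j)^{-1/2}\}\,dx$. Splitting at $1/\tau_2$ and $1/\tau_3$ yields
$$|\hat\mu(\zeta)|\le C(\tau_1\tau_2)^{-k/2}\big(1+\log(\tau_2/\tau_3)\big)^k. \tag{17}$$

**Step 2: an upper bound on $\tilde J_\mu$.** For $R\ge1$, let $I(R)$ be the integral of $|\hat\mu|$ over $\{R\le\tau_1<2R\}$. The eigenvalue Jacobian $\prod_{i<j}|t_i-t_j|$ is at most $C\prod_i\tau_i^{M'-i}$. For $M'\ge3$, integrating (17) over $\tau_3,\dots,\tau_{M'}\le\tau_2$ gives
$$I(R)\le CR^{M'-k/2}\int_1^{2R}\tau^{D_{M'-1}-k/2}\,\frac{d\tau}\tau .$$
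For $M'=2$, the same bound holds with an extra factor $(1+\log\tau)^k$ inside the integral. For $M'=1$, it holds without the integral. Since $M'+D_{M'-1}=D_{M'}$, we obtain:

- $I(R)=O(R^{-1/4})$ if $k>k_0$;
- $I(R)=O(1)$ if $k=k_0$ and $M'\ne3$;
- $I(R)=O(\log 2R)$ if $k=k_0$ and $M'=3$.

We have $\tilde J_\mu(\epsilon)\le C\sum_R\epsilon R\,e^{-c\epsilon^2R^2}I(R)$, summed over dyadic $R\ge1$. In the three cases, $\tilde J_\mu$ is therefore $o(1)$, $O(1)$ and $O(\log(1/\epsilon))$ respectively.

**Step 3: comparison with a zero truth.** Split the units into the first $r$ and the last $k$, and mark the corresponding blocks by subscripts 1 and 2. Work near the point of $\Sigma$ where $A_1=m_*$, $U_1=I$, and $A_2$, $U_2$, $V$ vanish. There the constraints have surjective derivative in $(U_1,V_1)$. So $(A_2,U_2,V_2)$ are part of a local coordinate system on $\Sigma$.

Solving $U^\top AV=0$ for $V_1$ gives
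$$F=V_2^\top(A_2+A_2\Gamma A_2)V_2,\qquad\Gamma=U_2(m_*-U_2^\top A_2U_2)^{-1}U_2^\top.$$
With $\beta=(I+\Gamma A_2)^{1/2}V_2$, this becomes $F=\beta^\top A_2\beta=\Psi(A_2,\beta)$. Replacing $V_2$ by $\beta$ is a smooth change of coordinates, and $\varphi\sigma$ has a positive continuous density. Hence (15) applies, and $J_\mu\ge cJ_{\mu_0}$.

**Step 4: a lower bound on $J_{\mu_0}$.** Integrating out the output weights gives, for a standard Gaussian vector $b\in\mathbb R^{M'}$,
$$\hat\mu_0(\zeta)=\big(\mathbb E\,e^{-(b^\top\zeta b)^2/2}\big)^k\ge c\,\mathbb P(|b^\top\zeta b|\le1)^k .$$
Suppose $M'\ge2$. For dyadic $1\le S\le R\le1/\epsilon$, consider the matrices with one eigenvalue in $[R,2R)$ and all others in $(-2S,-S]$. These sets are disjoint, and each has volume at least $cR^{M'}S^{D_{M'-1}}$.

On such a set, the probability is at least $c(RS)^{-1/2}$. To see this, work in an eigenbasis with the positive eigenvalue first, and restrict $b_2,\dots,b_{M'}$ to $[1,2]$. Their contribution to $b^\top\zeta b$ lies in $[-CS,-S]$. The admissible values of $b_1$ then include an interval of length $c(RS)^{-1/2}$ inside a fixed bounded set. Consequently
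$$J_\mu(\epsilon)\ge c\sum_{\substack{1\le S\le R\le1/\epsilon\\ R,S\text{ dyadic}}}R^{M'-k/2}\,S^{D_{M'-1}-k/2}. \tag{18}$$
For $M'=1$, the probability is at least $cR^{-1/2}$ on $[R,2R)$. So (18) holds with only the terms $S=1$.

**Step 5: the threshold.** The terms of (18) with $S=1$ are $R^{M'-k/2}$, and those with $S=R$ are $R^{D_{M'}-k}$. When $M'=3$ and $k=k_0=6$, every term equals one. Combining this with Step 2 gives:

| Case | Lower bound on $J_\mu$ | Upper bound on $\tilde J_\mu$ |
|---|---|---|
| $k<k_0$ | $c\,\epsilon^{-1/2}$ | not needed |
| $k=k_0$, $M'\ne3$ | $c\log(1/\epsilon)$ | $O(1)$ |
| $k=k_0$, $M'=3$ | $c\log^2(1/\epsilon)$ | $O(\log(1/\epsilon))$ |
| $k>k_0$ | $c$ | $o(1)$ |

By Lemma 4, $\mu$ is flat in the last three rows and not in the first. This proves the classification. The threshold $r+\max\{2(M-r),D_{M-r}\}$ is largest at $r=0$, which gives the final assertion of Proposition 2. □
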